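# Incremental Learning Ends at the Double Descent Peak: Catastrophic Overfitting of Gradient Descent in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Descent (GD) from small initialization fits a matrix factorization one rank at a time, and this incremental learning is often credited with preventing overfitting. We prove that it can have the opposite effect. We study Gaussian sensing of a $k\times d$ matrix, $k\ll d$, from $m=\gamma d$ measurements with noise variance $\sigma^2$. If the leading singular values of the target are distinct, GD visits the best rank-$s$ solution for every $s<\gamma$, and we compute its test error there. GD then converges to an interpolant of essentially minimal rank, however wide the factorization is. This interpolant lies on the double descent peak: its test error is at least $\sigma^2m/d$, which grows with the sample size. On the same data, early stopping and minimum nuclear norm interpolation can both be consistent.

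## 1 Introduction

Over-parameterized models often predict well after fitting noisy data exactly (Belkin et al., 2019; Bartlett et al., 2020). A common explanation is that the optimizer has an *implicit bias* toward simple solutions. One precise form of this bias is *incremental learning*, in which the complexity of the model grows only as needed to reduce the loss (Kalimeris et al., 2019; Gissin et al., 2020; Li et al., 2021).

Jin et al. (2023) established incremental learning for matrix sensing. With noiseless data, a low-rank ground truth and the Restricted Isometry Property (RIP), GD from small initialization passes the best solutions of rank $1,2,\dots$ until it reaches the truth. They suggest that this mechanism protects large models from overfitting. In their setting, however, a simple model fits the data exactly, so the process stops early. This paper asks where it stops when no simple model fits, and how well the result predicts.

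Formally, we observe $y_i=\langle A_i,Z^*\rangle+\sigma z_i$ for $i\le m$, where $Z^*\in\mathbb R^{k\times d}$ and $z_i\sim\mathcal N(0,1)$. We run GD on the two-layer linear network

$$f(U,V)=\tfrac12\ell(UV^\top),\qquad \ell(Z)=\frac1m\sum_{i=1}^m\big(y_i-\langle A_i,Z\rangle\big)^2,\tag{1}$$

with $U\in\mathbb R^{k\times\hat r}$ and $V\in\mathbb R^{d\times\hat r}$. The *test error* $\mathcal E(Z)$ is the expected squared error on a fresh sample. Its minimum is $\sigma^2$.

### 1.1 Our contributions

**Definition 1.1** (Jin et al., 2023). A *best rank-$s$ solution* $Z_s^*$ is a global minimizer of $\ell$ among matrices of rank at most $s$.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.2). *Let the $A_i$ be standard Gaussian, $k=o(d)$, and $\gamma=m/d$ a non-integer constant. Put $R=\lceil\gamma\rceil$. Suppose that the top $R+1$ singular values $\lambda_j$ of $Z^*$ are distinct, and let $N_s=\sigma^2+\sum_{j>s}\lambda_j^2$. Run GD with a small step size, any width $\hat r\ge R$, and a random initialization that is polynomially small or smaller. Then GD passes $Z_1^*,\dots,Z_{R-1}^*$ in order and converges to an interpolant $Z_\infty$, with*

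$$\mathcal E(Z_s^*)=\frac{N_s}{1-s/\gamma}+o(1),\qquad \mathcal E(Z_\infty)\ge\frac{N_R}{1-\gamma/R}-o(1)\ \ge\ \sigma^2\,\frac md.$$

The theorem has three consequences.

First, incremental learning continues to the interpolation threshold. Rank $s$ is reached with barely more than $sd$ samples, with noise and a full-rank target, and without a small RIP constant.

Second, extra width produces no second descent. Every width $\hat r\ge R$ gives asymptotically the same predictor as the narrowest network that can interpolate.

Third, the overfitting is *catastrophic* in the sense of Mallinar et al. (2022): the error diverges as $m/d$ grows. This also happens for a rank-one ground truth under RIP with an arbitrarily small constant, and for some targets without any label noise (Section 6).

The main difficulty is that RIP-based proofs compare GD with its population version. Here the later components consist mostly of fitted noise, so that comparison fails. We instead compare each jump between plateaus with a flow that sees only the rows activated so far. The other rows then remain conditionally Gaussian, which lets us follow the dormant singular directions through the jump.

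**Organization.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results and reduces them to four lemmas. Section 5 analyzes the trajectory, Section 6 gives examples, and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Related work

**Small initialization in matrix sensing.** Gunasekar et al. (2017) conjectured that GD minimizes the nuclear norm. Li et al. (2021) gave a counterexample and proposed greedy low-rank learning in its place. Recovery under RIP is due to Li et al. (2018) and Stöger and Soltanolkotabi (2021), with rectangular versions by Soltanolkotabi et al. (2023) and Wind (2023). For noisy labels, Ding et al. (2022) prove near-optimal rates with early stopping and observe overfitting afterwards. Martin et al. (2026) study quadratic networks by dynamical mean-field theory. To our knowledge, no earlier work proves that the error of GD at convergence in this model grows without bound with the sample size.

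**Benign and harmful interpolation.** The least-squares formulas we use are classical (see Belkin et al., 2020). Muthukumar et al. (2020) and Chatterji and Long (2022) showed that sparse interpolants of noisy data generalize poorly. Theirs is the closest precursor of our message. Zhou and Ge (2023) obtain benign overfitting by GD in a reparameterized sparse regression. Zhou et al. (2023) prove it for the minimum nuclear norm interpolant of very rectangular matrices. In that same geometry, we find that GD behaves in the opposite way.

**Techniques.** We use the singular vector equations of Arora et al. (2019), approximate balancedness (Du et al., 2018), and the continuous interpolation of GD from Wind (2023). Our reference flow is in the spirit of leave-one-out analyses (Chen et al., 2019; Stöger and Zhu, 2024).

## 3 Preliminaries

### 3.1 Assumptions

Fix $\sigma\ge0$ and nonincreasing sequences $\lambda_j\ge0$ and $\kappa_j\le1$ with $\sum_j\lambda_j^2<\infty$ and $\inf_j\kappa_j>0$. Let $D=\operatorname{diag}(\kappa_1,\dots,\kappa_k)$, and let $\Lambda\in\mathbb R^{k\times d}$ be diagonal with entries $\lambda_j$. All limits are taken as $d\to\infty$.

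**Assumption 3.1** (Data). The ratio $\gamma=m/d$ converges to a non-integer larger than $1$, whose ceiling we call $R$. We have $R<k=o(d)$ and $\sigma^2+\lambda_{R+1}^2>0$. The target is $Z^*=D^{-1}\Lambda$, and $A_i=DG_i$. The entries of the $G_i$ and the $z_i$ are independent standard Gaussians.

Thus $\mathcal E(Z)=\sigma^2+\|DZ-\Lambda\|_F^2$. The main case is $D=I$, where rotation invariance allows $Z^*$ to have arbitrary singular vectors.

**Assumption 3.2** (Training). The width is any $\hat r\ge R$. The initial weights are i.i.d. $\mathcal N(0,\alpha^2/\hat r)$, independent of the data, with $0<\alpha\le d^{-C_*}$. Here $C_*$ is a large constant depending on the fixed parameters. The step size $\mu$ tends to zero, arbitrarily slowly.

Put $L=\log(1/\alpha)$ and $\delta=\sqrt{(k/d)\log(d/k)}$, so that $\delta\to0$.

**Assumption 3.3** (Gaps). One of the following holds.

- (a) $\lambda_1>\dots>\lambda_{R+1}$.
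- (b) $\lambda_1>\dots>\lambda_{r_*}>0=\lambda_{r_*+1}$ for some $1\le r_*<R$. In addition, $\kappa_1>\dots>\kappa_{R+1}$ and $L^2\delta\to0$.

Case (a) allows $\alpha$ to be arbitrarily small. Case (b) covers exactly low-rank targets with an arbitrarily weak anisotropy.

### 3.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_j(\cdot)$ for singular values, and $M^+$ for the pseudoinverse. Statements hold with probability tending to one, and $o(1)$ means convergence to zero in probability. The constants $c,C$ and those in $O(\cdot)$ and $\lesssim$ depend only on the fixed parameters. In particular, they do not depend on the auxiliary parameters $\zeta,T$ used below.

Let $\mathcal G(M)=m^{-1/2}(\langle G_i,M\rangle)_i$, $\mathcal A(Z)=\mathcal G(DZ)$ and $y=m^{-1/2}(y_i)_i$. For $W=\binom UV$ with any number of columns, define

$$Z=UV^\top,\qquad\rho=y-\mathcal A(Z),\qquad S=\mathcal A^*(\rho),\qquad\widehat S=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}.$$

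Then $\ell(Z)=\|\rho\|^2$ and $\nabla f(W)=-\widehat SW$. GD is the iteration $W_{n+1}=(I+\mu\widehat S(W_n))W_n$.

For a subspace $E\subset\mathbb R^k$ with projector $P_E$, let $\mathcal G_E$ be the restriction of $\mathcal G$ to matrices with columns in $E$. Put

$$\xi_E=y-\mathcal G(P_E\Lambda),\qquad N(E)=\sigma^2+\|(I-P_E)\Lambda\|_F^2.$$

If $\dim E<R$, the least-squares solution among all $Z$ for which $DZ$ has columns in $E$ is

$$Z_E=D^{-1}(P_E\Lambda+\mathcal G_E^+\xi_E).$$

Let $E_s=\operatorname{span}(e_1,\dots,e_s)$ and $N_s=N(E_s)$. This is the minimum of $N(E)$ over subspaces of dimension $s$. For $0\le s<R$, put

$$\tilde Z_s=Z_{E_s},\qquad \ell_s=(1-s/\gamma)N_s,$$

and let $\rho_s,S_s$ be the values of $\rho,S$ at $\tilde Z_s$.

### 3.3 Balanced factors and Procrustes distance

Let $M$ consist of the first $s$ rows of $\tilde Z_s$. The *balanced factor* $\tilde W_s$ of $\tilde Z_s$ has $U$-block $(MM^\top)^{1/4}$, padded with zero rows, and $V$-block $M^\top(MM^\top)^{-1/4}$.

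Let $J=\operatorname{diag}(I_k,-I_d)$. Every $W$ satisfies

$$\|WW^\top-\tilde W_s\tilde W_s^\top\|_F^2\le4\|Z-\tilde Z_s\|_F^2+\|W^\top JW\|_F^2.\tag{2}$$

Indeed, since $\tilde W_s^\top J\tilde W_s=0$, expanding shows that the two sides differ by $2\|W^\top J\tilde W_s\|_F^2$.

We also use Lemma 5.4 of Tu et al. (2016). For $X,Y$ with $s$ columns,

$$\min_{Q^\top Q=I}\|XQ-Y\|_F^2\le\frac{\|XX^\top-YY^\top\|_F^2}{2(\sqrt2-1)\sigma_s(Y)^2}.\tag{3}$$

## 4 Main results

Assumptions 3.1–3.3 are in force from now on.

**Theorem 4.1** (Incremental learning up to the threshold). *There are iterations $n_1<\dots<n_{R-1}=O(L/\mu)$ such that, for $1\le s<R$, the iterate $Z^{(s)}=Z(W_{n_s})$ satisfies*

$$\ell(Z^{(s)})=\min_{\operatorname{rank}Z\le s}\ell(Z)+o(1),\qquad\mathcal E(Z^{(s)})=\frac{N_s}{1-s/\gamma}+o(1).$$

*Moreover, $\max_{n\le n_s}\sigma_{s+1}(Z(W_n))=o(1)$. In case (a), $\|Z^{(s)}-Z_s^*\|_F=o(1)$ for every best rank-$s$ solution.*

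**Theorem 4.2** (Catastrophic overfitting). *GD converges, and its limit $Z_\infty$ satisfies $\ell(Z_\infty)=0$. It is within $o(1)$ in nuclear norm of a matrix of rank $R$, and no matrix of rank less than $R$ interpolates. Its test error satisfies*

$$\mathcal E(Z_\infty)\ge\frac{R}{R-\gamma}\,N_R-o(1).\tag{4}$$

*Any two runs on the same data that satisfy the assumptions have limits at Frobenius distance $o(1)$, whatever their widths, initializations and step sizes.*

The factor $R/(R-\gamma)$ always exceeds $m/d$. Interpolation alone does not force this loss, as the next result shows. Its proof adapts the argument of Zhou et al. (2023).

**Proposition 4.1.** *If $D=I$ and $\sum_j\lambda_j<\infty$, every minimum nuclear norm interpolant $Z_{\rm nuc}$ satisfies*

$$\sqrt{\mathcal E(Z_{\rm nuc})}\le\sigma\sqrt{\frac k{k-\gamma}}+\frac{2\sum_j\lambda_j}{\sqrt\gamma}+o(1).$$

### 4.1 Key lemmas

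The first two lemmas describe the landscape. Since $k=o(d)$, there are few enough column spaces for the least-squares formulas to hold on all of them at once.

**Lemma 4.1.** *We have $\|\mathcal G(M)\|\lesssim\|M\|_*$ for all $M$. The following hold simultaneously for all $E$ of dimension $s\le R$.*

1. *For $s\ge1$, the $m\times sd$ matrix $\mathcal G_E$ has full rank and smallest singular value $\gtrsim1$.*
2. *If $s<R$, then $\ell(Z_E)=(1-s/\gamma)N(E)+O(\delta)$ and $\mathcal E(Z_E)=N(E)/(1-s/\gamma)+O(\delta)$. The map $P_E\mapsto Z_E$ is $O(1)$-Lipschitz.*
3. *If $s=R$ and $DZ$ has columns in $E$, then $\sqrt{\mathcal E(Z)}\ge\sqrt{N(E)/(1-\gamma/R)}-O(\delta+\sqrt{\ell(Z)})$.*

**Lemma 4.2.** *Let $0\le s<R$.*

1. *If $\operatorname{rank}Z\le s+1$, then $\sqrt{\ell(Z)}\ge\sqrt{\ell_s}-O(\delta+\sigma_{s+1}(Z))$.*
2. *Let $s\ge1$, $\operatorname{rank}Z\le s$ and $\ell(Z)\le\ell_s+x$, where $\delta\le x\le c$. There is $Z'$ of rank at most $s$ with $\ell(Z')\le\ell_s+O(\delta)$ and $\|Z-Z'\|_F\lesssim\sqrt x$. If $\lambda_s>\lambda_{s+1}$, one can take $Z'=\tilde Z_s$.*

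The third lemma identifies the directions that grow near $\tilde Z_s$. For $j>s$, define

$$\nu_{s,j}=\kappa_j\sqrt{(1-s/\gamma)^2\lambda_j^2+\ell_s/\gamma},\qquad x_{s,j}=\frac1{\sqrt2}\binom{e_j}{S_s^\top e_j/\|S_s^\top e_j\|}.$$

Assumption 3.3 gives $\nu_{s,j}-\nu_{s,j+1}\gtrsim1$ for $s<j\le R$.

**Lemma 4.3.** *Let $0\le s<R$. All $s$ singular values of $\tilde W_s$ are of order one, and $\widehat S_s\tilde W_s=o(1)$. For $s<j\le R+1$, the $(j-s)$-th largest eigenvalue of $\widehat S_s$ is $\nu_{s,j}+o(1)$. For $j\le R$, the corresponding unit eigenvector is $x_{s,j}+o(1)$.*

In particular, the $x_{s,j}$ are nearly orthogonal to each other and to $\tilde W_s$. For $s\le j\le R$, let $\Pi_{s,j}$ be the projector onto the span of $\tilde W_s,x_{s,s+1},\dots,x_{s,j}$.

We extend GD to a curve with $W(n\mu)=W_n$ by setting

$$\dot W=HW,\qquad H(t)=\mu^{-1}\log\big(I+\mu\widehat S(W_n)\big)\quad\text{for }n\mu\le t<(n+1)\mu.$$

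Let $\omega_j=\sigma_j(W)$, and let $P_j$ be the projector onto the top $j$ left singular vectors of $W$.

**Definition 4.1.** GD *reaches plateau $s$* at time $t_s\lesssim L$ if:

1. $\|Z-\tilde Z_s\|_*$, $\omega_{s+1}$ and $\|P_j-\Pi_{s,j}\|$ for $s<j\le R$ are all $o(1)$ at $t_s$;
2. $\|W\|_F\lesssim1$ on $[0,t_s]$;
3. $\omega_{j+1}\le d^{-4+o(1)}\omega_j$ on $[t_0,t_s]$ for $\max(s,1)\le j\le R$.

**Lemma 4.4.** *GD reaches plateaus $0,1,\dots,R-1$ in order, and $\|W\|_F=o(1)$ on $[0,t_0]$. It then converges to a point with $\rho=0$ and $\omega_{R+1}\le d^{-3}$. The limits $Z_\infty$ of two runs differ by $o(1)$.*

### 4.2 Proofs of the main theorems

*Proof of Theorem 4.1.* Take $n_s=\lfloor t_s/\mu\rfloor$. By Lemma 4.4, $Z^{(s)}$ is within $o(1)$ of $\tilde Z_s$ in nuclear norm. Lemmas 4.1(2) and 4.2(1) give its training and test errors.

We have $\sigma_{s+1}(Z)\le\omega_{s+1}^2$, which is $o(1)$ up to time $t_s$. In case (a), $\ell(Z_s^*)\le\ell(\tilde Z_s)$, so Lemma 4.2(2) gives $\|Z_s^*-\tilde Z_s\|_F\lesssim\sqrt\delta$. ∎

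*Proof of Theorem 4.2.* Lemma 4.4 gives convergence, interpolation and the agreement of different runs. Lemma 4.2(1) shows that $\ell\gtrsim1$ on matrices of rank less than $R$.

Truncate the limit of $W$ to its top $R$ singular values. This changes $Z_\infty$ by at most $(k+d)\omega_{R+1}^2=o(1)$ in nuclear norm, so the truncated matrix has loss $o(1)$. Lemma 4.1(3) and $N(E)\ge N_R$ now give (4). ∎

## 5 Proof of Lemma 4.4

After an initial spectral phase, the trajectory alternates between waiting and jumping. The three lemmas below are proved in Appendix C.

### 5.1 The spectral phase

Near the origin, GD is a power iteration with $I+\mu\widehat S_0$. This separates the leading singular values of $W$ by powers of $d$.

**Lemma 5.1.** *GD reaches plateau $0$ at a time $t_0=O(\log d)$, and $\|W\|_F=o(1)$ until then.*

### 5.2 The waiting phase

On plateau $s$, each dormant singular value $\omega_j$ grows at a rate close to $\nu_{s,j}$. These rates are ordered, so exactly one new direction becomes visible.

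**Lemma 5.2.** *Suppose GD reaches plateau $s<R$ at $t_s$. Fix a small $\zeta>0$, and let $t'$ be the first later time at which $\omega_{s+1}=\zeta$. Then $t'\lesssim L$. On $[t_s,t']$ we have $\|W\|_F\lesssim1$, and the ratios $\omega_{j+1}/\omega_j$ for $s<j\le R$ do not increase. For some orthogonal $Q$,*

$$\big\|W(t')Q-[\tilde W_s,\ \zeta x_{s,s+1},\ 0]\big\|_F\lesssim\zeta^2+o(1).\tag{5}$$

### 5.3 The jump phase

The *reference flow* $\bar W$ is the gradient flow of $f$ over matrices with $s+1$ columns whose $U$-block vanishes below row $s+1$. It starts at $[\tilde W_s,\zeta x_{s,s+1}]$. It does not depend on the width, initialization or step size of GD.

**Lemma 5.3.** *There are a time $\tau=O(\log(1/\zeta))$ and constants $C_T$ with the following property. Fix $T\ge1$, take $\zeta$ sufficiently small, and put $\epsilon=e^{-cT}+C_T\zeta$. Then $\|W\|_F\lesssim1$ on $[t',t'+\tau+T]$, and at the end of this interval:*

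1. *$\|Z-Z(\bar W(\tau+T))\|_*\lesssim\epsilon+o(1)$.*
2. *If $s+1<R$, then $\|Z-\tilde Z_{s+1}\|_*$ and $\|P_j-\Pi_{s+1,j}\|$ for $s+1<j\le R$ are $O(\epsilon)+o(1)$.*
3. *If $s+1=R$, then $\|\rho\|\lesssim\epsilon+o(1)$ and $\sigma_R(U)\gtrsim1$.*

***Concluding the proof of Lemma 4.4.*** Suppose plateau $s<R-1$ has been reached. Let $T\to\infty$ and $\zeta\to0$ with $d$, slowly enough that $\epsilon\to0$, the error terms remain $o(1)$, and $\tau+T=o(\log d)$. Since $\|H\|\lesssim1$, the jump changes each singular value by a factor $d^{o(1)}$. Lemmas 5.2 and 5.3 then show that plateau $s+1$ is reached. By Lemma 5.1 and induction, GD reaches plateau $R-1$.

Now apply Lemma 5.3(3). Let $E$ be spanned by the top $R$ left singular vectors of $DU$. While $\sigma_R(U)\gtrsim1$, Lemma 4.1(1) gives

$$\|\nabla f\|_F\ge\|(DU)^\top\mathcal G^*(\rho)\|_F\gtrsim\|\mathcal G_E^*\rho\|\gtrsim\|\rho\|.$$

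By (7) in Appendix B, $\frac d{dt}\|\rho\|\le-c\|\nabla f\|_F$. Hence $\|\rho\|$ decays exponentially, and the remaining path has length $O(\epsilon)+o(1)$. For small $\epsilon$ the bounds on $\sigma_R(U)$ and $\|W\|_F$ therefore persist, and GD converges with $\rho=0$.

Over this final period $\int\|H\|\lesssim\int\|\rho\|\lesssim1$, so $\omega_{R+1}$ stays below $d^{-3}$. Finally, every run ends within $O(\epsilon)+o(1)$ of the same matrix $Z(\bar W(\tau+T))$, and $\epsilon$ is arbitrary. ∎

## 6 Examples

The following are evaluations of our formulas with $k\to\infty$, not simulations. When $\gamma$ grows, the limit $d\to\infty$ is taken first, and $C_*$ depends on $\gamma$.

**One training run.** Take $D=I$, $\sigma=1$, $\lambda_j^2=2^{2-j}$ and $\gamma=20.5$.

| Plateau | 0 | 1 | 5 | 10 | 15 | 20 | limit |
|---|---|---|---|---|---|---|---|
| Test error | 5 | 3.15 | 1.49 | 1.96 | 3.73 | 41.0 | $\ge42$ |

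The trained network is more than eight times worse than predicting zero. As $\gamma$ grows, the errors of the best plateau and of $Z_{\rm nuc}$ both tend to the optimum $\sigma^2$, while that of $Z_\infty$ diverges.

**Rank one under RIP.** Use case (b) with $r_*=1$, $k\le d^{0.9}$, $\alpha=d^{-C_*}$ and all $\kappa_j\in[1-\eta,1]$. For any fixed rank, the RIP constant is $O(\eta+\gamma^{-1/2})$ (Candès and Plan, 2011), which can be made arbitrarily small. The excess error $\mathcal E-\sigma^2$ is $\sigma^2/(\gamma-1)$ on the first plateau and at least $\sigma^2(\gamma-1)$ at convergence.

**No label noise.** Take $D=I$, $\sigma=0$ and $\lambda_j=j^{-a}$ with $\frac12<a<1$. Early stopping achieves error $O(\gamma^{1-2a})$, which vanishes. The final error is $\Omega(\gamma^{2-2a})$, which diverges.

## 7 Conclusion

We followed incremental learning from initialization to interpolation. GD adds capacity only until the data can be fitted, so it stops where the variance of least squares peaks. The bias that gives exact recovery from clean low-rank data thus causes catastrophic overfitting on noisy data.

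Our proof needs $k=o(d)$ and a gap in either the target or the design. We leave open square matrices, including the symmetric model of Jin et al. (2023), and exactly low-rank targets with an exactly isotropic design. We also give only a lower bound on the final error.

## References

- Arora, Cohen, Hu, Luo (2019). Implicit regularization in deep matrix factorization. *NeurIPS*.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Belkin, Hsu, Ma, Mandal (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*.
- Belkin, Hsu, Xu (2020). Two models of double descent for weak features. *SIAM J. Math. Data Sci.*
- Candès, Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
- Chatterji, Long (2022). Foolish crowds support benign overfitting. *JMLR*.
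- Chen, Chi, Fan, Ma (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Ding, Qin, Jiang, Zhou, Zhu (2022). A validation approach to over-parameterized matrix and image recovery. arXiv:2209.10675.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Gissin, Shalev-Shwartz, Daniely (2020). The implicit bias of depth. *ICLR*.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Gunasekar, Woodworth, Bhojanapalli, Neyshabur, Srebro (2017). Implicit regularization in matrix factorization. *NeurIPS*.
- Jin, Li, Lyu, Du, Lee (2023). Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. arXiv:2301.11500.
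- Kalimeris et al. (2019). SGD on neural networks learns functions of increasing complexity. *NeurIPS*.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*.
- Li, Ma, Zhang (2018). Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*.
- Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.
- Martin, Biroli, Bach (2026). High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
- Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Muthukumar, Vodrahalli, Subramanian, Sahai (2020). Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*.
- Soltanolkotabi, Stöger, Xie (2023). Implicit balancing and regularization. arXiv:2303.14244.
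- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
- Stöger, Zhu (2024). Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
- Tu, Boczar, Simchowitz, Soltanolkotabi, Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Wind (2023). Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796.
- Zhou, Dai, Koehler, Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
- Zhou, Ge (2023). Implicit regularization leads to benign overfitting for sparse linear regression. arXiv:2302.00257.

# Appendix

Appendix A proves the static lemmas. Appendix B collects tools for the dynamics, and Appendix C applies them to the three phases. Appendix D proves Proposition 4.1.

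## A Proofs for the landscape results

### A.1 Proof of Lemma 4.1

For unit vectors $\rho,u,v$, the variable $\langle\rho,\mathcal G(uv^\top)\rangle$ is $\mathcal N(0,1/m)$. Its supremum is at most four times its maximum over three $\frac14$-nets, which contain $e^{O(d)}$ triples. A union bound shows that the supremum is $O(1)$. Therefore

$$\|\mathcal G(M)\|\lesssim\|M\|_*,\qquad\|\mathcal G^*(\rho)\|\lesssim\|\rho\|.\tag{6}$$

Also $\|y\|\lesssim1$.

Fix $E$ with an orthonormal basis $O$, and put $p=sd$. We identify $\mathcal G_E$ with the map $X\mapsto\mathcal G(OX)$, an $m\times p$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries. The vector $\xi_E\sim\mathcal N(0,N(E)I/m)$ is independent of it.

We use two facts about an $a\times b$ standard Gaussian matrix $G$ with $a\le b$.

- $\sigma_a(G)\ge\sqrt b-\sqrt a-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001).
- $1/(v^\top(GG^\top)^{-1}v)\sim\chi^2_{b-a+1}$ for a fixed unit vector $v$ (Muirhead, 1982).

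The first gives claim 1 for this $E$, except with probability $e^{-cd}$. The second gives

$$\|\mathcal G_E^+\xi_E\|^2\sim N(E)\frac{\chi^2_{\min(m,p)}}{\chi^2_{|m-p|+1}}.$$

If $p<m$, we also have $\ell(Z_E)\sim N(E)\chi^2_{m-p}/m$. Except with probability $e^{-cK^2\delta^2d}$, these two quantities are within $O(K\delta)$ of $N(E)\min(\gamma,s)/|\gamma-s|$ and $(1-s/\gamma)N(E)$, respectively.

A $\delta$-net of the bases $O$ has at most $(C/\delta)^{kR}=e^{O(\delta^2d)}$ points, and $\delta^2d\to\infty$. For a large constant $K$, the estimates hold on the whole net. By (6), $\mathcal G_E$ and $\xi_E$ are $O(1)$-Lipschitz in $O$. Thus claim 1 extends to all $E$. It follows that $\mathcal G_E^+$ and $Z_E$ are Lipschitz too, so the other estimates extend with error $O(\delta)$.

If $DZ$ has columns in $E$, then

$$\mathcal E(Z)=N(E)+\|DZ-P_E\Lambda\|_F^2,\qquad\mathcal G_E(DZ-P_E\Lambda)=\xi_E-\rho.$$

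The first identity completes claim 2. The second gives $\|DZ-P_E\Lambda\|_F\ge\|\mathcal G_E^+\xi_E\|-O(\|\rho\|)$, which proves claim 3. ∎

### A.2 Proof of Lemma 4.2

Let $\operatorname{rank}Z\le s$, and choose an $s$-dimensional $E$ containing the columns of $DZ$. By Lemma 4.1,

$$\ell(Z)=\ell(Z_E)+\|\mathcal A(Z-Z_E)\|^2\ge\ell_s+c\big(N(E)-N_s\big)+c\|Z-Z_E\|_F^2-O(\delta).$$

Claim 1 follows by applying this to the rank-$s$ truncation and using (6).

For claim 2, the same inequality gives $N(E)-N_s\lesssim x$ and $\|Z-Z_E\|_F^2\lesssim x$. It suffices to find $E'$ with $N(E')=N_s$ and $\|P_E-P_{E'}\|_F^2\lesssim x$, and to take $Z'=Z_{E'}$.

If $\lambda_s>\lambda_{s+1}$, then $N(E)-N_s\ge\frac12(\lambda_s^2-\lambda_{s+1}^2)\|P_E-P_{E_s}\|_F^2$, so $E'=E_s$ works.

Otherwise we are in case (b) with $s>r_*$. Then $N(E)-N_s\ge\lambda_{r_*}^2\|(I-P_E)P_{E_{r_*}}\|_F^2$. For small $x$, the space $E'=E_{r_*}\oplus(E\cap E_{r_*}^\perp)$ has dimension $s$ and works. ∎

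### A.3 Decoupling the dormant rows

For $0\le q\le R$, the subscripts $\le q$ and $>q$ select rows. Let $\mathcal F_q$ be generated by $y$ and the matrices $(G_i)_{\le q}$.

Consider multiplying every $(G_i)_{\le q}$ on the right by an orthogonal matrix $O$ that fixes the first $q$ coordinate vectors, while keeping $y$ unchanged. This preserves their joint law with $y$. Call a vector $\rho\in\mathbb R^m$, or a matrix $X$ with $d$ rows and $O(1)$ columns, *$q$-admissible* if:

- it is $\mathcal F_q$-measurable and bounded in probability;
- the operation above leaves $\rho$ unchanged, or sends $X$ to $O^\top X$.

**Lemma A.1.** *There is a random linear map $\Gamma:\mathbb R^m\to\mathbb R^{(k-q)\times d}$ with the following property. Let $\rho,\rho',X$ be $q$-admissible. Put $S=\mathcal A^*(\rho)$ and $\beta=\langle\rho,\xi_{E_q}\rangle/N_q$, and define $S',\beta'$ likewise. Then $\|\Gamma(\rho)\|\lesssim\|\rho\|$ and, in spectral norm,*

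1. *$S_{>q}X=o(1)$;*
2. *$S_{>q}(S'_{>q})^\top=\operatorname{diag}\big(\kappa_j^2(\beta\beta'\lambda_j^2+\langle\rho,\rho'\rangle/\gamma)\big)_{j>q}+o(1)$;*
3. *$\Gamma(\rho)(S'_{>q})^\top=\operatorname{diag}\big(\kappa_j\langle\rho,\rho'\rangle/\gamma\big)_{j>q}+o(1)$.*

*In particular, $SS'^\top e_j$ is within $o(1)$ of a multiple of $e_j$ for $j>q$.*

*Proof.* Given $\mathcal F_q$, the matrices $(G_i)_{>q}$ are independent Gaussians. Their means are $\sqrt m(\xi_{E_q})_i\Lambda_{>q}/N_q$. Their covariance is the identity, except that the variance along $\Lambda_{>q}$ is reduced.

On an enlarged probability space, restore this variance to obtain standard Gaussian matrices $G_i'$ independent of $\mathcal F_q$. Put $\Gamma(\rho)=m^{-1/2}\sum_i\rho_iG_i'$. The modified direction contributes variance at most $\|\rho\|^2/m$, so

$$\mathcal G^*(\rho)_{>q}=\beta\Lambda_{>q}+\Gamma(\rho)+o(1).$$

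Given $\mathcal F_q$, corresponding entries of $\Gamma(\rho)$ and $\Gamma(\rho')$ form i.i.d. Gaussian pairs with covariance $\langle\rho,\rho'\rangle/m$. Since $k=o(d)$, Gaussian singular value bounds and polarization give

$$\Gamma(\rho)\Gamma(\rho')^\top=\gamma^{-1}\langle\rho,\rho'\rangle I+o(1),\qquad\Gamma(\rho)X=o(1),\qquad\Gamma(\rho)\Lambda_{>q}^\top=o(1).$$

The law of $X$ is invariant under rotations of the last $d-q$ coordinates. The average of $\|\Lambda_{>q}X\|_F^2$ over these rotations is at most $\|\Lambda\|_F^2\|X\|_F^2/(d-q)$, so $\Lambda_{>q}X=o(1)$.

These estimates prove claims 1–3. For the last assertion, apply claim 1 to $S'$ with $X=(S_{\le q})^\top$ and use claim 2. ∎

### A.4 Proof of Lemma 4.3

Lemma 4.1 shows that $\tilde Z_s$ is bounded. For $s\ge1$ we have $\ell_{s-1}-\ell_s\gtrsim1$, so Lemma 4.2(1) gives $\sigma_s(\tilde Z_s)\gtrsim1$. This bounds the singular values of $\tilde W_s$.

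The normal equations give $(S_s)_{\le s}=0$ and $\langle\rho_s,\xi_{E_s}\rangle=\|\rho_s\|^2=\ell_s+o(1)$. Both $\rho_s$ and the $V$-block of $\tilde W_s$ are $s$-admissible. Lemma A.1, with $\beta=1-s/\gamma+o(1)$, yields $\widehat S_s\tilde W_s=o(1)$ and

$$S_sS_s^\top=\operatorname{diag}(0,\dots,0,\nu_{s,s+1}^2,\dots,\nu_{s,k}^2)+o(1).$$

The remaining claims follow from Weyl's inequality and the gaps between the $\nu_{s,j}$. ∎

## B Auxiliary results for the dynamics

### B.1 Discretization

By (6), $\nabla f$ is $O(1)$-Lipschitz on Frobenius balls of radius $O(1)$. For $\Xi=\binom{\Xi_U}{\Xi_V}$, the Hessian satisfies

$$\nabla^2f(W)[\Xi,\Xi]=\|\mathcal A(U\Xi_V^\top+\Xi_UV^\top)\|^2-\langle\widehat S,\Xi\Xi^\top\rangle\ge-\|S\|\,\|\Xi\|_F^2.$$

Suppose $\|W\|_F\lesssim1$ up to the current time. Within step $n$, the velocity is $\dot W=-(I+O(\mu))\nabla f(W_n)$. Consequently,

$$\|H\|\lesssim\|\rho\|,\qquad\|H-\widehat S\|\lesssim\mu,\qquad\|\dot W+\nabla f(W)\|_F\lesssim\mu\|\nabla f(W)\|_F.\tag{7}$$

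Thus $f$ decreases and $\mu\sum_n\|\nabla f(W_n)\|_F^2\lesssim1$.

Since $\widehat SJ+J\widehat S=0$, one step changes $W^\top JW$ by exactly $\mu^2\nabla f(W_n)^\top J\nabla f(W_n)$. Hence

$$\|W^\top JW\|_F\lesssim\alpha^2d+\mu=o(1),\tag{8}$$

however much time has elapsed. The bound $\|W\|_F\lesssim1$ is propagated by continuity in each phase below.

### B.2 Moving subspaces

For a symmetric matrix $B$ and a projector $P$ of rank at most $R$, put

$$\mathcal R_B(P)=(I-P)BP+PB(I-P).$$

We say that $P(t)$ *follows $B(t)$ with error $\epsilon$* if $\|\dot P-\mathcal R_B(P)\|_F\le\epsilon$. We use three facts.

- **(F1)** If $Y$ has full column rank and $\dot Y=BY+F$, the projector onto its columns follows $B$ with error $O(\|F\|_F/\sigma_{\min}(Y))$.
- **(F2)** If $\omega_{j+1}=o(\omega_j)$, then $P_j$ follows $H$ with error $o(1)$.
- **(F3)** $\|\mathcal R_B(P)\|_F\lesssim\|B\|$. For a projector $\Pi$, $\|\mathcal R_\Pi(P)\|_F\lesssim\|(I-P)\Pi\|$.

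Fact (F1) comes from differentiating $YY^+$, and (F3) is immediate. For (F2), let $M=WW^\top$, so that $\dot M=HM+MH$. In an eigenbasis of $M$, the nonzero entries of $\dot P_j$ are

$$(\dot P_j)_{il}=(\dot P_j)_{li}=H_{il}\frac{\omega_i^2+\omega_l^2}{\omega_i^2-\omega_l^2},\qquad i\le j<l,$$

and the fractions are uniformly $1+o(1)$.

The same equation gives $\dot\omega_j=\operatorname{tr}((P_j-P_{j-1})H)\,\omega_j$ for a simple singular value. If $\omega_R>\omega_{R+1}$, the growth rate of $\omega_{R+1}$ is at most the top eigenvalue of $(I-P_R)H(I-P_R)$.

The range of $\Pi_{s,j}$ is not the dominant subspace of $\widehat S_s$, because the learned directions have eigenvalues near zero. We therefore shift those eigenvalues, setting

$$B_s=\widehat S_s+K_s\Pi_{s,s},\qquad K_s=\nu_{s,s+1}+1.$$

By (F3), the shift barely affects a subspace that nearly contains the learned directions.

**Lemma B.1.** *There is $\eta_*>0$ with the following property for $s<j\le R$. Suppose $\|B(t)-B_s\|\le\eta_*$. Let $P$ and $\bar P$ be rank-$j$ projectors that start within $\eta_*$ of $\Pi_{s,j}$ and follow $B$ with error $\epsilon\le\eta_*$. Then, at all times,*

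$$\|P-\bar P\|_F\lesssim\|P(0)-\bar P(0)\|_F+\epsilon.$$

*Proof.* Put $\Pi=\Pi_{s,j}$, $\Theta=P-\bar P$ and $\Theta_0=(I-\Pi)\Theta\Pi$. Expanding gives

$$\langle\mathcal R_B(P)-\mathcal R_B(\bar P),\Theta\rangle=2\operatorname{tr}\big(\Theta^2B(I-P-\bar P)\big).$$

Suppose $P,\bar P$ are within $\eta$ of $\Pi$ and $B$ is within $\eta$ of $B_s$. The identity $2\Theta=\Theta(P+\bar P)+(P+\bar P)\Theta$ shows that $\Theta=\Theta_0+\Theta_0^\top+O(\eta)\|\Theta\|_F$. The inner product therefore equals

$$2\operatorname{tr}(\Theta_0\Theta_0^\top B_s)-2\operatorname{tr}(\Theta_0^\top\Theta_0B_s)+O(\eta)\|\Theta\|_F^2.$$

By Lemma 4.3, the quadratic form of $B_s$ is at least $\nu_{s,j}-o(1)$ on unit vectors in the range of $\Pi$. It is at most $\nu_{s,j+1}+o(1)$ on unit vectors in the complement. For small $\eta$ we obtain

$$\tfrac d{dt}\|\Theta\|_F\le-c\|\Theta\|_F+2\epsilon.$$

The constant curve $\Pi$ follows $B$ with error $O(\eta_*)+o(1)$. Comparing $P$ and $\bar P$ with it shows that both stay within $O(\eta_*)$ of $\Pi$. For small $\eta_*$ the differential inequality thus holds at all times, and integrating it proves the lemma. ∎

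## C Proofs for the three phases

### C.1 Proof of Lemma 5.1

Let $n=\lceil K\log d/\mu\rceil$ and $t_0=n\mu$. Let $g_1\ge g_2\ge\dots>0$ be the eigenvalues of $(I+\mu\widehat S_0)^n$, and let $\Pi_j'$ project onto its top $j$ eigenvectors. By Lemma 4.3, a large constant $K$ gives $g_j\ge d^5g_{j+1}$ for $j\le R$, and $g_{R+1}\ge1$.

We have $\|W_0\|_F\lesssim\alpha\sqrt d$. By independence, the coordinates of $W_0$ along the top $R$ eigenvectors form an $R\times\hat r$ Gaussian matrix. Since $R$ is fixed, its smallest singular value exceeds $2\alpha/\sqrt d$ with probability tending to one.

Up to step $n$ we have $\|W\|_F\le\alpha d^{O(K)}$ and $\|S-S_0\|\lesssim\|W\|_F^2$. For large $C_*$, it follows that $\|W\|_F=o(1)$ and

$$\|W_n-(I+\mu\widehat S_0)^nW_0\|_F\le\alpha^3d^{O(K)}\le\alpha/d.$$

Hence, for $j\le R$,

$$\omega_j\ge g_j\alpha/\sqrt d,\qquad\|(I-\Pi_j')W_n\|\lesssim g_{j+1}\alpha\sqrt d\le d^{-4}\omega_j.$$

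This gives $\omega_{j+1}\lesssim d^{-4}\omega_j$ and $\|P_j-\Pi_j'\|\lesssim d^{-4}$. Finally, $\Pi_j'=\Pi_{0,j}+o(1)$ by Lemma 4.3. ∎

### C.2 Proof of Lemma 5.2

Write $\omega=\omega_{s+1}$, and let $\eta(t)$ be the supremum of $\|Z-\tilde Z_s\|_*$ over $[t_s,t]$. Work on the maximal interval before $t'$ on which $\eta$ stays below a small constant and $\omega_{j+1}\le d^{-3}\omega_j$ for $s<j\le R$.

**Step 1: the dormant directions.** By (2) and (8), we have $\|W\|_F\lesssim1$ and $\|P_s-\Pi_{s,s}\|\lesssim\eta+o(1)$, and $\omega_s\gtrsim1$ if $s\ge1$. By (6) and (7), $\|H-\widehat S_s\|\lesssim\eta+o(1)$.

Facts (F2) and (F3) show that $P_j$ follows $B_s$ with error $O(\eta)+o(1)$. The constant curve $\Pi_{s,j}$ follows $B_s$ with error $o(1)$. Lemma B.1 gives

$$\|P_j-\Pi_{s,j}\|\lesssim\eta+o(1),\qquad s\le j\le R.\tag{9}$$

Thus $\omega_j$ grows at rate $\nu_{s,j}+O(\eta)+o(1)$ for $s<j\le R$, and the corresponding upper bound holds for $j=R+1$. The ratios therefore do not increase, and $\omega$ grows exponentially. Since $\omega(t_s)\ge e^{-Ct_s}\alpha/\sqrt d\ge e^{-CL}$, the interval has length $O(L)$.

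**Step 2: the learned part.** We claim that $\eta\lesssim\zeta^2+o(1)$. This is immediate for $s=0$, so let $s\ge1$.

Put $M_s=P_sWW^\top P_s$. Differentiating in an eigenbasis gives

$$\dot M_s=(H+F)M_s+M_s(H+F)^\top,\qquad F_{li}=\frac{2\omega_l^2H_{li}}{\omega_i^2-\omega_l^2}\quad(i\le s<l),$$

with all other entries of $F$ equal to zero. In particular, $\|F\|_F\lesssim\omega^2$.

We may therefore write $M_s=XX^\top$, where $X$ has $s$ columns and $\dot X=(H+F)X$. Separation of the singular values gives $\|Z(W)-Z(X)\|_*\lesssim\omega^2$. Put $g=\|\nabla f(X)\|_F$ and $b=\omega^2+\mu\omega$. Since $\|\nabla f(W)\|_F\lesssim g+\omega$, (7) yields

$$\|\dot X+\nabla f(X)\|_F\lesssim\mu g+b.$$

Let $x=\ell(Z(X))-\ell_s+C_0\delta$. By Lemma 4.2(1), we can choose $C_0$ so that this expression is at least $\delta$ for every matrix of rank at most $s$. Then $x(t_s)=o(1)$ and

$$\dot x\le-g^2+Cb^2.\tag{10}$$

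As $\omega$ grows exponentially and stays below $\zeta$, we get $x\lesssim\zeta^4+o(1)$. If $\lambda_s>\lambda_{s+1}$, Lemma 4.2(2) proves the claim.

Otherwise we are in case (b), and we bound the length of the path of $X=\binom{U_X}{V_X}$. Take $Z'$ from Lemma 4.2(2), and factor it as $X'=\binom{U'}{V'}$, where

$$U'=Z'V_X(V_X^\top V_X)^{-1},\qquad V'=(U'^+Z')^\top.$$

The singular values of $U_X$ and $V_X$ are of order one, so $\|X'-X\|_F\lesssim\sqrt x$.

Let $\phi(u)=\ell(Z(X+u(X'-X)))-\ell_s+C_0\delta$. This is a nonnegative quartic with $\phi(0)=x$ and $\phi(1)\lesssim\delta$. Its cubic and quartic coefficients are $O(x^{3/2})$. If $x\ge C\delta$, then

$$\phi'(0)=\tfrac12\big(-3\phi(0)+4\phi(1)-\phi(2)\big)+O(x^{3/2})\le-x,$$

which forces $g\gtrsim\sqrt x$. In all cases, therefore, $g^2\ge cx-C\delta$. Since $b$ is increasing, (10) gives

$$x(t)\lesssim x(t_s)e^{-c(t-t_s)}+\delta+b(t)^2.$$

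On an interval of length at most one starting at $t$, (10) and Cauchy–Schwarz give $\int g\lesssim\sqrt{x(t)}+b(t)$. Summing over $O(L)$ consecutive intervals, we find

$$\int\|\dot X\|_F\lesssim\sqrt{x(t_s)}+L\sqrt\delta+\zeta^2+\mu\zeta=\zeta^2+o(1).$$

This proves the claim in case (b) as well.

**Step 3: the exit point.** For small $\zeta$, the conditions defining the maximal interval hold strictly, so it extends to $t'$.

At $t'$, (2), (3) and (8) place the top $s$ components of $W$ within $O(\zeta^2)+o(1)$ of $\tilde W_s$, up to rotation. By (9), the next left singular vector is $\pm x_{s,s+1}+O(\zeta^2)+o(1)$, and its singular value is $\zeta$. The remaining components have total Frobenius norm $o(1)$. This proves (5). ∎

### C.3 Proof of Lemma 5.3

Shift time so that $t'=0$, and replace $W$ by $WQ$. We pad matrices with zero columns when comparing them. A bar denotes a quantity evaluated along the reference flow.

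**Step 1: the reference flow nearly solves the full equation.** Its loss decreases, so $\|\bar S\|\lesssim1$ and the flow is bounded on bounded time intervals. At each time, $\bar\rho$ and $\bar V$ are $(s+1)$-admissible. So is $\rho_s$, and so is $\rho_{s+1}$ if $s+1<R$.

The reference flow omits only the block $\bar S_{>s+1}\bar V$ of the gradient. Lemma A.1(1) gives

$$\|\dot{\bar W}+\nabla f(\bar W)\|_F=o(1).\tag{11}$$

Here and below, Lemma A.1 holds uniformly on bounded time intervals. Indeed, it holds on any fixed finite grid, and all the quantities involved are Lipschitz in time. Also, $\bar W^\top J\bar W$ is conserved, and it is $o(1)$ at time zero by Lemma 4.3.

**Step 2: leaving the plateau.** Put $\nu=\nu_{s,s+1}$ and $h(t)=\zeta e^{\nu t}$. Define $\tau$ by $h(\tau)=h_0$, where $h_0$ is a small constant independent of $\zeta$ and $T$.

By Lemma 4.3, the curve $Y=[\tilde W_s,hx_{s,s+1}]$ satisfies $\|\dot Y+\nabla f(Y)\|_F\lesssim h^2+o(1)$. Within distance $3h$ of $[\tilde W_s,0]$, Appendix B.1 bounds the Hessian below by $-(\nu+Ch+o(1))$. While $\|\bar W-Y\|_F\le h$, (11) therefore gives

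$$\tfrac d{dt}\|\bar W-Y\|_F\le(\nu+Ch)\|\bar W-Y\|_F+Ch^2+o(1).$$

By (7), the same inequality holds for $\|W-\bar W\|_F$ without the term $Ch^2$, while that distance is also at most $h$. Its initial value is bounded by (5). Since $\int_0^\tau h\lesssim h_0$, integration gives

$$\|\bar W-Y\|_F\lesssim h^2+o(1),\qquad\|W-\bar W\|_F\lesssim\zeta h+o(1).\tag{12}$$

For small $h_0$ and $\zeta$, both distances stay below $h$. Thus (12) holds on all of $[0,\tau]$.

The loss at $Y(\tau)$ is $\ell_s-\nu h_0^2+O(h_0^4)+o(1)$. The gradient is $O(h_0)$ on the segment from $Y(\tau)$ to $\bar W(\tau)$. For small $h_0$, it follows that

$$\ell(\bar Z(\tau))\le\ell_s-\nu h_0^2/2.\tag{13}$$

**Step 3: descent.** By (13) and Lemma 4.2(1), $\sigma_{s+1}(\bar Z)\gtrsim1$ for all $t\ge\tau$. Since

$$\bar Z\bar Z^\top=(\bar U\bar U^\top)^2-\bar U(\bar W^\top J\bar W)\bar U^\top,$$

we also have $\sigma_{s+1}(\bar U)\gtrsim1$.

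Let $\ell_{\min}$ be the minimum of $\ell$ over matrices supported on the first $s+1$ rows. Lemma 4.1(1) gives

$$\|\dot{\bar W}\|_F^2\ge\|\bar U^\top\bar S\|_F^2\gtrsim\|\mathcal G_{E_{s+1}}^*\bar\rho\|^2\gtrsim\ell(\bar Z)-\ell_{\min}.$$

Hence $\ell(\bar Z)-\ell_{\min}\lesssim e^{-c(t-\tau)}$, and the path after $\tau$ has length $O(1)$. If $s+1=R$, then $\ell_{\min}=0$. If $s+1<R$, then

$$\|\bar Z(t)-\tilde Z_{s+1}\|_F\lesssim e^{-c(t-\tau)}.\tag{14}$$

By (7), (11), (12) and Grönwall's inequality,

$$\|W-\bar W\|_F\le C_T\zeta+o(1)\quad\text{on }[\tau,\tau+T].\tag{15}$$

This proves the lemma except for the claim about the $P_j$. For that claim, assume $s+1<R$.

**Step 4: reference solutions for the dormant directions.** For $s+1<j\le R$, put $a_j(t)=\bar S(t)^\top e_j$. Define $w_j=\binom{u_je_j}{v_j}$ by

$$\dot u_j=\langle a_j,v_j\rangle,\qquad\dot v_j=u_ja_j,\qquad w_j(0)=x_{s,j}.$$

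The quantity $u_j^2-\|v_j\|^2$ is conserved, so $u_j=\|v_j\|>0$.

We have $v_j(t)=v_j(0)+\int_0^tu_ja_j$, and $v_j(0)$ is a positive multiple of $S_s^\top e_j$. The last assertion of Lemma A.1 shows that $\bar Sv_j=\langle a_j,v_j\rangle e_j+o(1)$. Therefore

$$\dot w_j=\widehat S(\bar W)w_j+o(1).\tag{16}$$

We claim that $w_j$ aligns with $x_{s+1,j}$. By (14), $a_j(t)$ is within $O(e^{-c(t-\tau)})$ of $a=S_{s+1}^\top e_j$, whose norm is of order one. We first show that $v_j$ stays away from the direction $-a$.

Let $p$ be the row of $\Gamma(\rho_{s+1})$ indexed by $j$, with $\Gamma$ from Lemma A.1 for $q=s+1$. The vectors $\bar\rho(t)-\rho_{s+1}$ and $\rho_s-\rho_{s+1}$ lie in the range of $\mathcal G_{E_{s+1}}$, which is orthogonal to $\rho_{s+1}$. By Lemma A.1(3), the three numbers

$$\langle p,a_j(t)\rangle,\qquad\langle p,S_s^\top e_j\rangle,\qquad\langle p,a\rangle$$

all equal $\kappa_j\ell_{s+1}/\gamma+o(1)\gtrsim1$. The first two imply $\langle p,v_j(t)\rangle>0$ on $[0,\tau+T]$.

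Let $\chi$ be the cosine of the angle between $v_j$ and $a$. Since $\langle p,v_j\rangle>0$, $\langle p,a\rangle\gtrsim1$ and $\|p\|\lesssim1$, we have $1+\chi\gtrsim1$. For $t\ge\tau$,

$$\dot\chi=\|a\|(1-\chi^2)+O(e^{-c(t-\tau)}).$$

It follows that $1-\chi(\tau+T)\lesssim e^{-cT}$. After decreasing $c$, we obtain

$$\big\|w_j/\|w_j\|-x_{s+1,j}\big\|\lesssim e^{-cT}\quad\text{at time }\tau+T.\tag{17}$$

**Step 5: transfer to GD.** Let $\bar P_j$ be the projector onto the span of $\bar W,w_{s+2},\dots,w_j$. Then $\bar P_j(0)=\Pi_{s,j}$.

By (11) and (16), these columns solve a common linear equation with bounded generator, up to $o(1)$. For fixed $\zeta$ and $T$, their smallest singular value therefore stays bounded below. By (F1), $\bar P_j$ follows $\widehat S(\bar W)$ with error $o(1)$.

On $[0,\tau]$, let $\bar\Pi$ project onto the first $s$ columns of $\bar W$, and put $B=\widehat S(\bar W)+K_s\bar\Pi$. By (12), $\|B-B_s\|\lesssim h_0$. Since $(I-\bar P_j)\bar\Pi=0$, the curve $\bar P_j$ also follows $B$ with error $o(1)$.

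The singular values of $W$ remain separated on bounded time intervals, so $(I-P_j)W=o(1)$. With (12), this gives $\|(I-P_j)\bar\Pi\|\lesssim\zeta+o(1)$. By (F2) and (F3), $P_j$ follows $B$ with error $O(\zeta)+o(1)$. Lemma B.1 and (9) now yield

$$\|P_j(\tau)-\bar P_j(\tau)\|_F\lesssim\zeta+o(1).$$

On $[\tau,\tau+T]$, (15) shows that both projectors follow $\widehat S(\bar W)$ with error $O(C_T\zeta)+o(1)$. By Grönwall's inequality, their distance stays below $C_T\zeta+o(1)$, after enlarging $C_T$.

Finally, (2) and (14) place the range of $\bar W(\tau+T)$ within $O(e^{-cT})+o(1)$ of that of $\tilde W_{s+1}$. Together with (17) and the near-orthogonality in Lemma 4.3, this gives

$$\|\bar P_j(\tau+T)-\Pi_{s+1,j}\|\lesssim e^{-cT}+o(1).$$

The triangle inequality completes the proof. ∎

## D Proof of Proposition 4.1

Let $\xi=y-\mathcal G(\Lambda)$. The matrix $\Lambda+\mathcal G^+\xi$ interpolates. By the Wishart identity in Appendix A.1,

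$$\|\mathcal G^+\xi\|_*^2\le k\|\mathcal G^+\xi\|_F^2=\frac{\sigma^2k\gamma}{k-\gamma}+o(1).$$

Fix $\epsilon>0$. The error $\Delta=Z_{\rm nuc}-\Lambda$ then satisfies

$$\|\Delta\|_*\le B:=2\sum_j\lambda_j+\sigma\sqrt{k\gamma/(k-\gamma)}+\epsilon.$$

The vector $(\Delta,-\sigma)$ has squared norm $\mathcal E(Z_{\rm nuc})$. It lies in the kernel of the standard Gaussian matrix with rows $(G_i,z_i)$.

Put $b=(1+\epsilon)B/\sqrt\gamma$. Consider all vectors $(\Delta',-\sigma)$ with $\|\Delta'\|_*\le B$ and norm at least $b$, and normalize them. The resulting set has Gaussian width at most

$$\frac{B(\sqrt d+\sqrt k)}b+1=\frac{1+o(1)}{1+\epsilon}\sqrt m.$$

By the theorem of Gordon (1988), a set of unit vectors whose Gaussian width is at most a fixed fraction of $\sqrt m$ misses the kernel with probability tending to one. Hence $\sqrt{\mathcal E(Z_{\rm nuc})}<b$. Since $\epsilon$ is arbitrary, the proposition follows. ∎
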